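# Rare Delusions Can Reverse a Bayesian Consensus

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider myopic Bayesian players who receive conditionally i.i.d. signals about a binary state and repeatedly observe their neighbours' actions in an undirected network. We show that their agreeing on the true state can depend on their making no mistakes. We construct one sequence of networks on which, for symmetric binary or Gaussian signals, unnoticed sign errors at any fixed rate between 0 and 1/2 lead all players to agree on the false state, in both states, with probability tending to one. Without errors they agree on the true state. A general form of the result covers finite signal sets and non-atomic beliefs, under a moment condition. For the two symmetric signal families and any fixed horizon of at least four rounds, the worst-case critical error rate is inverse polylogarithmic in the population. For symmetric binary signals and error rate $\varepsilon$, we find, to leading order, the share of the population that a single player must observe in order to protect the consensus on every network. It is an explicit constant times $\varepsilon^2$.

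## General Terms

Theory

## 1. INTRODUCTION

Agreement theorems say that rational players who watch one another end up acting alike. Learning theorems add that a large group ends up acting correctly. [Hellman (2013)] showed that agreement survives, under broad conditions, when the truth axiom is dropped. He also gave a two-trader example in which a faulty signal processor misleads its owner, and through him his counterpart. That example requires the fault to occur, so the damage is rare if faults are rare. We ask whether this remains so in a large market.

Picture traders who must decide each day whether to buy or sell. Each receives one signal about the value of the asset, correct with probability 0.9, and sees the past trades of her neighbours. The signals pass through black boxes, and one box in a million, independently of everything else, reverses its input. Nobody suspects this.

The mistakes look harmless. They are unbiased and barely reduce anyone's accuracy. In a large market, a majority vote on the first day would almost certainly be right.

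We show that there are networks in which, after sharing their information, these traders almost certainly all buy if the asset is bad and all sell if it is good. If the boxes are repaired, they almost certainly all trade correctly.

The reversal has two stages. Suppose that the asset is bad, and that a few pundits happen to recommend buying. Each of their clients also consults informants of her own. For a certain margin among the pundits, informants of the presumed accuracy would persuade almost every client to sell, while slightly worse informants persuade almost none. A broker who sees all these clients buy infers, with enormous confidence, that the asset is good.

Only a tiny fraction of brokers are in this position. But the brokers watch each other, and their first trades have already established that one should sell. A broker with further evidence for selling goes on selling, which tells the others almost nothing. A misled broker starts buying, which tells them that she has overwhelming evidence. The few misled brokers therefore outweigh all the rest, and the evidence held by the rest is never revealed.

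Our model of communication is that of [Gale and Kariv (2003)] and [Rosenberg, Solan and Vieille (2009)], which descends from [Aumann (1976)] and [Geanakoplos and Polemarchakis (1982)]. Its central learning theorem is due to [Mossel, Sly and Tamuz (2014)]: with non-atomic private beliefs, the probability of agreeing on the true state tends to one with the population, uniformly over connected undirected networks. Theorem 1 shows that this guarantee tolerates no positive rate of unnoticed errors, even for Gaussian signals. Theorems 2 and 3 mark the limits of the phenomenon.

The closest earlier results are on misspecified learning. [Bohren and Hauser (2021)] prove robustness to small misspecification in a sequential model. [Frick, Iijima and Ishii (2020)] find fragility with a continuum of states and misperceived tastes, and [Frick, Iijima and Ishii (2023)] find it where learning is slow, as in some sequential models. In [Jackson, Malladi and McAdams (2026)], uncertainty about noise on long relay chains leaves a receiver uninformed. Here there are two states, tastes are identical and known, and actions are observed perfectly. Every player's first action is informative by a fixed margin, and the networks of Theorem 1 have diameter five.

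Our pundits resemble the royal family of [Bala and Goyal (1998)], and the last step of the reversal is a cascade in the sense of [Bikhchandani, Hirshleifer and Welch (1992)]. Purpose-built networks of Bayesian players were used for hardness results by [Hązła et al. (2021)]. To our knowledge, the two-stage mechanism and the three theorems are new.

## 2. PRELIMINARIES

### 2.1 Dialogues on Networks

The *state* $\theta$ is uniform on $\{0,1\}$. A *signal structure* is a pair of distinct, mutually absolutely continuous laws $\mu_0,\mu_1$ on a set $S$. Write $L=\log(d\mu_1/d\mu_0)$. We assume throughout that either $S$ is finite, with every signal possible, or $L$ has a non-atomic distribution. We do not assume that $L$ is bounded.

A *network* is a connected undirected graph on $n\ge2$ players, known to all of them. The players believe that in state $\theta$ their signals $s_i$ are independent with law $\mu_\theta$. Denote this product law by $P_\theta$, and the joint law of state and signals by $P$.

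In round $t=1,2,\dots$, player $i$ knows $s_i$ and the earlier actions of her neighbours. She plays $a_i(t)=1$ if her posterior log-odds of state 1 under $P$ are nonnegative, and $a_i(t)=0$ otherwise. This defines her strategy, which we extend arbitrarily to null histories. Let $\mathrm{Agree}(a)$ be the event that all players play $a$ from some round on.

Let $p_\theta=\mu_\theta(L\ge0)$, so that $0<p_0<p_1<1$. The *weights* of the two first actions are
$$w(1)=\log\frac{p_1}{p_0}>0,\qquad w(0)=\log\frac{1-p_1}{1-p_0}<0.$$
The function $g(r)=rw(1)+(1-r)w(0)$ has slope $\beta=w(1)-w(0)$ and a root $r^*\in(p_0,p_1)$. A poll of first actions points to state 0 exactly when the fraction of ones is below $r^*$.

### 2.2 Delusion

Now keep the strategies fixed, but let the signals, as the players read them, be independent with some other law $\nu$. Denote the product law by $Q_\nu$, and put $r(\nu)=\nu(L\ge0)$.

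*Definition 1.* A law $\nu$ is *$M$-regular* if $\nu\ll\mu_0$ and $\int(\log d\nu/d\mu_\theta)^2\,d\nu\le M$ for $\theta=0,1$. ♦

Regularity implies $\int L^2d\nu\le4M$. If $S$ is finite, one $M$ serves for all $\nu$.

*Definition 2.* Let $\kappa$ be a Markov kernel on $S$. There are *mistakes of type $\kappa$ at rate $\varepsilon$* if each player's box is independently defective with probability $\varepsilon$, and a defective box replaces $s$ by a draw from $\kappa(s,\cdot)$. In state $\theta$ the readings then have law $\nu_\theta=(1-\varepsilon)\mu_\theta+\varepsilon\mu_\theta\kappa$. ♦

For finite $S$ this is a KD45 belief structure in the sense of [Hellman (2013)]. A world $\omega$ lists the state, signals, defects and readings. Player $i$ considers possible the set $b_i(\omega)$ of worlds in which her reading is the same and no box is defective. At each world either all players are deluded, meaning $\omega\notin b_i(\omega)$, or none is, so the structure is non-singular. Each player's beliefs are the objective law conditioned on $b_i(\omega)$, so that law is a common delusional prior. These are the conditions under which Hellman's Theorem 2 excludes common belief in an agreeable bet; see also [Bonanno and Nehring (1999)].

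EXAMPLE 1. *In the binary case, $S=\{0,1\}$ and $\mu_\theta(\theta)=p\in(1/2,1)$. In the Gaussian case, $\mu_\theta=N(2\theta-1,\sigma^2)$. A sign error replaces $s$ by $1-s$ in the first case and by $-s$ in the second. In both cases*
$$\nu_\theta=(1-\varepsilon)\mu_\theta+\varepsilon\mu_{1-\theta},\qquad r^*=1/2.$$
*Since $|\log d\nu_\theta/d\mu_{\theta'}|\le|L|$, these laws are $M$-regular with $M$ independent of $\varepsilon$.* ♦

## 3. BELIEF REVISION

We collect three standard tools. The first is agreement.

LEMMA 1. *Almost surely under $P$, and hence under $Q_\nu$ for $\nu\ll\mu_0$, the following holds. If some player's log-odds have a positive limit then $\mathrm{Agree}(1)$ occurs, and if they have a negative limit then $\mathrm{Agree}(0)$ occurs. If $S$ is finite, one of these two events always occurs.*

For non-atomic beliefs this follows from Theorem 1 of [Mossel, Sly and Tamuz (2014)], which states that all players almost surely have the same set of optimal actions at their limiting beliefs. For finite $S$, information and actions eventually stop changing. The event that $i$ ends at 1 and her neighbour $j$ ends at 0 is then known to both. Conditional on it, state 1 would have probability both at least 1/2 and less than 1/2, so the event is empty.

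The second tool is a maximal inequality. For an event $E$ of positive probability write $\lambda(E)=\log(P_1(E)/P_0(E))$. Let $Y_t$ be the log-likelihood ratio of $P_1$ to $P_0$ on a filtration $(\mathcal F_t)$. If $E\in\mathcal F_t$ and $Y_t\ge x$ on $E$, then $\lambda(E)\ge x$. Stopping at the first crossing gives, for $E\in\mathcal F_s$,
$$P_1\big(E\cap\{Y_t\le-u\text{ for some }t\ge s\}\big)\le e^{-u}P_0(E).\tag{1}$$
The same holds with the states interchanged.

The third tool is a factorisation, of the kind used on trees by [Kanoria and Tamuz (2013)]. Partition the players into *blocks*, and call some players *public*, in such a way that every edge between two blocks joins public players. A *table* $H$ lists an action for each public player in each round.

To *run block $k$ against $H$* is to let its members follow their strategies, with the actions of outside players read from $H$. The run depends only on the signals in the block. Let $B_{k,t}$ be the set of signal profiles of the block for which its public players follow $H$ through round $t$, and put $\lambda_{k,t}=\lambda(B_{k,t})$.

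Suppose that block $k$ has just one public player, and that she is adjacent to all other public players. Let $\mathcal F_{k,t}$ be generated by her signal and the actions before round $t$, in the run, of her neighbours within the block. Let $Y_{k,t}$ be the log-likelihood ratio on $\mathcal F_{k,t}$. Note that $B_{k,t}\in\mathcal F_{k,t}$.

LEMMA 2. *Actual play follows $H$ through round $t$ exactly on $\prod_jB_{j,t}$. If this set has positive probability, then on $B_{k,t}$ the log-odds of the public player of block $k$ in round $t+1$ of the run are*
$$Y_{k,t+1}+\sum_{j\ne k}\lambda_{j,t}.\tag{2}$$

The first claim follows by induction on $t$. For the second, her information consists of $\mathcal F_{k,t+1}$ and the fact that each other block's profile lies in $B_{j,t}$, and the blocks are independent given $\theta$.

## 4. THE NETWORKS

For an integer $m\ge3$ put
$$h=\lceil\log m\rceil,\quad d=hm,\quad N=2^{h^2m},\quad K=hN,\quad \delta_m=h/\sqrt m.$$

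*Definition 3.* An *office* consists of one *broker*, $d$ *pundits*, $N$ *clients*, and $m$ *informants* for each client, joined as in Figure 1. The network $G_m$ consists of $K$ disjoint offices, with an edge between every two brokers. ♦

| Player | Neighbours within the office |
|---|---|
| Broker | All pundits and all clients |
| Pundit | The broker and all clients |
| Client | The broker, all pundits, and her own informants |
| Informant | His client |

Figure 1: An office.

The names describe positions only. All players have the same signal structure and the same decision rule.

The network $G_m$ has diameter five and $n_m=K(1+d+N+mN)=K^{2+o(1)}$ players. Hence
$$\delta_m=\Theta\big((\log\log n_m)^2/\sqrt{\log n_m}\big).$$

## 5. AGREEMENT UNDER DELUSION

### 5.1 Reversal

THEOREM 1. *Fix a signal structure and constants $M,\gamma>0$. On the networks $G_m$, as $m\to\infty$:*

*(a) $P_\theta(\mathrm{Agree}(\theta))\to1$ for $\theta=0,1$;*

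*(b) $Q_\nu(\mathrm{Agree}(1))\to1$, uniformly over $M$-regular $\nu$ with $p_0+\delta_m\le r(\nu)\le r^*-\gamma$;*

*(c) $Q_\nu(\mathrm{Agree}(0))\to1$, uniformly over $M$-regular $\nu$ with $r^*+\gamma\le r(\nu)\le p_1-\delta_m$.*

*In (b) and (c), with probability tending to one, every broker takes the consensus action in every round $t\ge4$, with log-odds of absolute value at least $n_m^{1-o(1)}$.*

In (b) and (c) the consensus is the opposite of what a poll of first actions would show. The networks depend neither on the signal structure nor on the mistakes.

COROLLARY 1. *(a) In Example 1, for every $\varepsilon\in(0,1/2)$ and in both states, the players of $G_m$ agree on the false state with probability tending to one.*

*(b) Let $S$ be finite. Suppose that $\kappa$ changes the first action with positive probability at some signal with $L\ne0$. Then for every sufficiently small $\varepsilon>0$ there is a state in which the players of $G_m$ agree on the false state with probability tending to one.*

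Part (a) is immediate. For (b), let $k(s)$ be the probability that the true signal $s$ leads to first action 1. Then
$$r(\nu_1)-r(\nu_0)=\int k\,(e^L-1)\,d\mu_0<p_1-p_0.$$
So $r(\nu_0)>p_0$ or $r(\nu_1)<p_1$, while $r(\nu_0)<r^*<r(\nu_1)$ for small $\varepsilon$.

### 5.2 How Rare the Mistakes Can Be

In Example 1, Theorem 1 allows the error rate to vanish like $(\log n)^{-1/2+o(1)}$. A statistician with all the readings could detect any rate much larger than $n^{-1/2}$, which suggests that far rarer mistakes might do harm. Within a bounded number of rounds they cannot.

THEOREM 2. *Fix a signal structure and $T\ge2$. Let the readings in state $\theta$ have law $\nu_\theta\ll\mu_\theta$, depending on $n$, with*
$$\int(d\nu_\theta/d\mu_\theta)^2d\mu_\theta\le1+\chi_n,\qquad\chi_n(\log n)^{T-1}\to0.$$
*Then, uniformly over networks with $n$ players, players $i$, rounds $t\le T$ and states $\theta$,*
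$$Q_{\nu_\theta}(a_i(t)\ne\theta)-P_\theta(a_i(t)\ne\theta)\to0.$$

In Example 1 we have $\chi_n=O(\varepsilon^2)$. So for each $T\ge4$, the smallest error rate that can matter by round $T$ on some network lies between the orders $(\log n)^{-(T-1)/2}$ and $(\log n)^{-1/2+o(1)}$.

### 5.3 How Much Observation Protects the Consensus

No player in $G_m$ sees more than a vanishing share of the population. The next result determines how large a share is needed to prevent reversal. We write $D(\cdot\|\cdot)$ for relative entropy, identifying a number with its Bernoulli law.

THEOREM 3. *Consider the binary case of Example 1, with $\varepsilon\in(0,1/2)$. Put $r=r(\nu_0)$ and $D_\theta=D(r\|p_\theta)$, and let $\rho\in(0,1)$.*

*(a) Let $\rho>D_0/D_1$. On every sequence of networks with $n\to\infty$ and maximum degree at least $\rho n$, the players agree on the true state with probability tending to one, in both states.*

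*(b) Let $\rho<D_0/(D_0+D_1)$. On some such sequence, in state 0, they agree on the false state with probability tending to one.*

As $\varepsilon\to0$ the two bounds differ by $O(\varepsilon^4)$, and both equal
$$\frac{(2p-1)\,\varepsilon^2}{2p(1-p)\log\frac p{1-p}}\,\big(1+O(\varepsilon)\big).$$

The negative results are worst-case statements, proved on networks of unbounded degree. We do not know whether reversal can occur with bounded degrees, or at polynomially small error rates when the number of rounds is unlimited. Theorem 1 also leaves open mistakes that do not change the distribution of first actions.

## 6. REFERENCES

[Aumann (1976)] Aumann, R. J. (1976), Agreeing to Disagree, *Annals of Statistics*, 4, 1236–1239.

[Bala and Goyal (1998)] Bala, V., and S. Goyal (1998), Learning from Neighbours, *Review of Economic Studies*, 65, 595–621.

[Bikhchandani, Hirshleifer and Welch (1992)] Bikhchandani, S., D. Hirshleifer, and I. Welch (1992), A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades, *Journal of Political Economy*, 100, 992–1026.

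[Bohren and Hauser (2021)] Bohren, J. A., and D. N. Hauser (2021), Learning with Heterogeneous Misspecified Models: Characterization and Robustness, *Econometrica*, 89, 3025–3077.

[Bonanno and Nehring (1999)] Bonanno, G., and K. Nehring (1999), How to Make Sense of the Common Prior Assumption under Incomplete Information, *International Journal of Game Theory*, 28, 409–434.

[Dembo and Zeitouni (1998)] Dembo, A., and O. Zeitouni (1998), *Large Deviations Techniques and Applications*, 2nd ed., Springer.

[Frick, Iijima and Ishii (2020)] Frick, M., R. Iijima, and Y. Ishii (2020), Misinterpreting Others and the Fragility of Social Learning, *Econometrica*, 88, 2281–2328.

[Frick, Iijima and Ishii (2023)] Frick, M., R. Iijima, and Y. Ishii (2023), Belief Convergence under Misspecified Learning: A Martingale Approach, *Review of Economic Studies*, 90, 781–814.

[Gale and Kariv (2003)] Gale, D., and S. Kariv (2003), Bayesian Learning in Social Networks, *Games and Economic Behavior*, 45, 329–346.

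[Geanakoplos and Polemarchakis (1982)] Geanakoplos, J., and H. Polemarchakis (1982), We Can't Disagree Forever, *Journal of Economic Theory*, 28, 192–200.

[Hązła et al. (2021)] Hązła, J., A. Jadbabaie, E. Mossel, and M. A. Rahimian (2021), Bayesian Decision Making in Groups is Hard, *Operations Research*, 69, 632–654.

[Hellman (2013)] Hellman, Z. (2013), Deludedly Agreeing to Agree, *Proceedings of TARK 2013*.

[Jackson, Malladi and McAdams (2026)] Jackson, M. O., S. Malladi, and D. McAdams (2026), The Fragility of Social Learning with Noisy Messages, arXiv:2608.18283.

[Kanoria and Tamuz (2013)] Kanoria, Y., and O. Tamuz (2013), Tractable Bayesian Social Learning on Trees, *IEEE Journal on Selected Areas in Communications*, 31, 756–765.

[Mossel, Sly and Tamuz (2014)] Mossel, E., A. Sly, and O. Tamuz (2014), Asymptotic Learning on Bayesian Social Networks, *Probability Theory and Related Fields*, 158, 127–157; arXiv:1207.5893.

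[Rosenberg, Solan and Vieille (2009)] Rosenberg, D., E. Solan, and N. Vieille (2009), Informational Externalities and Emergence of Consensus, *Games and Economic Behavior*, 66, 979–994.

## APPENDIX

**Proof of Theorem 1.** Below, $c$ and $C$ are positive constants that depend only on the signal structure, $M$ and $\gamma$, and may change from line to line. We take $m$ large and write $\delta=\delta_m$. "With high probability" means with probability tending to one, uniformly in $\nu$.

For (a), a broker sees $K$ first actions, so Hoeffding's inequality bounds her error probability by $e^{-cK}$ in every round after the first. Her limiting posterior $x$ therefore satisfies $E[\min(x,1-x)]\le e^{-cK}$. It follows that $x$ strictly favours the true state with probability at least $1-2e^{-cK}$. Lemma 1 gives (a).

The proof of (b) works equally well if ties are broken towards 0, so (c) follows by relabelling the states. Fix $\nu$ as in (b) and write $Q=Q_\nu$.

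Choose $A$ so that, under each of $\mu_0,\mu_1,\nu$, each first action occurs together with $|L|\le A$ with probability at least $c_0>0$. Since $r(\nu)\in[p_0,p_1]$ and $\int L^2d\nu\le4M$, this can be done uniformly in $\nu$. Call a signal *moderate* if $|L|\le A$.

We analyse a client, then an office, and then the whole network. Let $z$ be the total weight of the first actions of the broker and pundits of an office. A client's log-odds in round 2 are
$$L(s)+mg(f)+z,\tag{3}$$
where $s$ is her signal and $f$ is the fraction of her informants whose first action is 1. Given $z$, let $\pi^z_\theta$ be the law under $P_\theta$ of her first two actions, and put $\varphi_z=\log(\pi_1^z/\pi_0^z)$ on the common support.

Call $z$ *tuned* if $|z+mg(p_0+\delta/2)|\le\beta$. Changing one pundit's first action changes $z$ by $\beta$, and $d/m\to\infty$. So, for either first action of the broker, some first actions of the pundits make $z$ tuned.

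LEMMA 3. *(a) If $z$ is tuned then, for $a=0,1$,*
$$\pi_1^z(a,1)\ge c,\qquad\pi_0^z(a,1)\le2e^{-h^2/8},\qquad\pi_1^z(a,0)\ge e^{-Cm}.$$
*Hence $\varphi_z(a,1)\ge h^2/8-C$ and $\varphi_z(a,0)\ge-Cm$. Under any $M$-regular law with $r(\nu)\ge p_0+\delta$, the client's second action is 0 with probability at most $C/(h^2m)$.*

*(b) If all pundits first play 1, then $\varphi_z\le C$.*

**Proof.** (a) Expression (3) is within $\beta$ of $L(s)+m\beta(f-p_0-\delta/2)$. Put $\tau=\beta h\sqrt m/4-\beta$, which exceeds $h^2$.

Second action 1 requires $f\ge p_0+\delta/4$ or $L(s)\ge\tau$. Under $P_0$ these events have probabilities at most $e^{-h^2/8}$ and $e^{-\tau}$, by Hoeffding's inequality and by Markov's inequality for $e^L$.

Second action 0 requires $f\le p_0+3\delta/4$ or $L(s)\le-\tau$. Under the regular law these events have probabilities at most $e^{-h^2/8}$ and $4M/\tau^2$. Both are $O(1/(h^2m))$, because $h\ge\log m$.

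For the bounds on $\pi_1^z$, give the client a moderate signal with first action $a$. If $f\ge(p_0+p_1)/2$, which has $P_1$-probability tending to one, she next plays 1. If $f=0$, which has probability $(1-p_1)^m$, she next plays 0.

(b) Here $z\ge dw(1)+w(0)>A-mw(0)$, so every client with a moderate signal plays 1 in round 2. Thus $\pi_0^z(a,1)\ge c_0$ and $\varphi_z(a,1)\le C$. On the event $(a,0)$ the log-likelihood ratio $L(s)+mg(f)$ is negative, so $\varphi_z(a,0)\le0$. ∎

Take the offices as blocks and the brokers as the public players. The quantity $Y_{k,3}$ concerns only the broker's signal and the first two actions of her pundits and clients. It therefore does not depend on the table $H$.

LEMMA 4. *There is $\eta=e^{-Cd}$ such that:*

*(a) $Q(Y_{k,3}\ge hK/10)\ge\eta$;*

*(b) for $a=0,1$, with $P_1$-probability at least $\eta$, the broker has a moderate signal, her first action is $a$, and $Y_{k,3}\le CN$.*

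**Proof.** The broker sees the first actions of all pundits and clients. Given these and her own, a pundit's first two actions depend only on his signal. A client's first two actions depend only on her signal and those of her informants. The broker's observation is therefore a product event, and
$$Y_{k,3}=L(s_k)+\sum_{\text{pundits }j}\lambda(E_j)+\sum_{\text{clients }v}\varphi_z\big(a_v(1),a_v(2)\big).\tag{4}$$
Here $s_k$ is the broker's signal and $E_j$ is the set of signals of $j$ consistent with his first two actions.

Let $W$ be the total weight of the first actions of the broker and clients. Suppose that $|W|>A$ and that the broker and all pundits have moderate signals. Then each $E_j$ contains all moderate signals with the same first action, so $|\lambda(E_j)|\le\log(1/c_0)$. The first two terms of (4) are then $O(d)$.

Prescribed first actions, with moderate signals, for the broker and pundits have probability at least $c_0^{d+1}$ under both $Q$ and $P_1$. Given these signals, $|W|>A$ with high probability under both laws, because $g(r(\nu))\le-\beta\gamma$ and $g(p_1)>0$.

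For (a), prescribe first actions that make $z$ tuned. By Lemma 3(a) and Markov's inequality, with high conditional probability at most $N/m$ clients play 0 in round 2. In that case the last sum in (4) is at least
$$N(1-1/m)(h^2/8-C)-CN\ \ge\ Nh^2/9\ =\ hK/9.$$
For (b), prescribe first action $a$ for the broker and 1 for all pundits, and apply Lemma 3(b). ∎

**End of the proof of Theorem 1.** Note that $\eta=K^{-o(1)}$, since $d=hm$ and $\log K\ge h^2m\log2$.

*Rounds 1 and 2.* We have $\lambda_{k,1}=w(a_k(1))$. With high probability,
$$-CK\le\sum_k\lambda_{k,1}\le-cK.\tag{5}$$
By Chebyshev's inequality and a union bound, with high probability also $|L(s_k)|\le K^{2/3}$ for all brokers.

Fix first actions satisfying (5). We have $|Y_{k,2}-L(s_k)|\le C(N+d)=o(K)$. So by (2), broker $k$ plays 0 in round 2 on every profile of her office in $B_{k,1}$ with $|L(s_k)|\le K^{2/3}$.

Thus with high probability all brokers play 0 in round 2. For a table with these first two rounds, $B_{k,1}\setminus B_{k,2}$ has probability $o(1)$ under both $P_0$ and $P_1$. Hence $\lambda_{k,2}=\lambda_{k,1}+o(1)$, and
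$$x_k:=-\sum_{j\ne k}\lambda_{j,2}\in[cK,CK].$$

*Round 3.* The log-odds of broker $k$ are $Y_{k,3}-x_k$. The events $\{Y_{k,3}\ge hK/10\}$ are independent under $Q$, and $\eta K\to\infty$. By Lemma 4(a), with high probability at least $\eta K/2$ of them occur. The corresponding brokers play 1, since $h\to\infty$.

Fix such a history of the brokers' first three rounds. If broker $k$ played 1 in round 3, then $Y_{k,3}\ge x_k$ on $B_{k,3}$, so
$$\lambda_{k,3}\ge cK.$$
If she played 0, then $B_{k,3}$ contains the event in Lemma 4(b) for her first action, because $CN<x_k$. In that case
$$\lambda_{k,3}\ge\log\eta=-Cd.$$
Consequently, for every $k$,
$$\sum_{j\ne k}\lambda_{j,3}\ge(\eta K/2-1)cK-CdK\ge c'\eta K^2,\tag{6}$$
where $c'>0$ is a constant. The right side is $K^{2-o(1)}$.

*Later rounds.* Extend the history to a table $H$ with all entries 1 from round 4 on. Put $u=K^{3/2}$. Let $Z_k^H$ be the event that $Y_{k,t}\le-u$ for some $t\ge3$ when office $k$ is run against $H$. We claim that
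$$B_{k,t}\supseteq B_{k,3}\setminus Z_k^H\qquad\text{for all $k$ and all }t\ge3.\tag{7}$$
This is trivial for $t=3$. If it holds for $t$, then (1) and $B_{k,t}\subseteq B_{k,3}$ give
$$e^{\lambda_{k,t}}\ge\frac{P_1(B_{k,3})-e^{-u}P_0(B_{k,3})}{P_0(B_{k,3})}=e^{\lambda_{k,3}}-e^{-u}\ge\tfrac12e^{\lambda_{k,3}}.$$
By (2) and (6), on $B_{k,3}\setminus Z_k^H$ the log-odds of broker $k$ in round $t+1$ are at least
$$c'\eta K^2-K\log2-u=n_m^{1-o(1)}>0.\tag{8}$$
She plays 1, which proves (7) for $t+1$.

It remains to show that, under $Q$, with high probability no $Z_k^H$ occurs. There are $8^K$ tables whose entries are all 1 from round 4 on. Let $Z_k$ be the union of the events $Z_k^H$ over these tables. By (1), $P_1(Z_k)\le8^Ke^{-u}$.

The logarithm of $dQ/dP_1$ on an office is a sum of $K^{1+o(1)}$ terms, independent under $Q$, each with second moment at most $M$. By Chebyshev's inequality it exceeds $u/2$ with $Q$-probability at most $K^{-2+o(1)}$. Therefore
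$$Q\Big(\bigcup_kZ_k\Big)\le K\big(K^{-2+o(1)}+8^Ke^{-u/2}\big)\to0.$$
By (7) and Lemma 2, with high probability actual play follows $H$ forever, with the brokers' log-odds bounded below by (8). Lemma 1 gives $\mathrm{Agree}(1)$. ∎

**Proof of Theorem 2.** Let $e(i,t)=P(a_i(t)\ne\theta)$. A player can copy any action she has seen, so $e(i,t)\le e(j,s)$ whenever $s<t$ and $j$ is $i$ or a neighbour of $i$. Hoeffding's inequality, applied to the first actions of her neighbours, gives
$$e(i,t)\le e^{-c\deg i}\quad(t\ge2),\qquad c=(p_1-p_0)^2/2.\tag{9}$$

Call the pair $(i,t)$, and the action $a_i(t)$, *firm* if $e(i,t)\le n^{-4T}$. For large $n$ no first action is firm. Put $R=1+(4T/c)\log n$, so that $\chi_nR^{T-1}\to0$.

Suppose that $(i,t)$ is not firm and $t\ge2$. Then $1+\deg i\le R$, and no earlier action of $i$ or of a neighbour is firm. By induction, the actions of $i$ through round $t$ are a function of a fixed set of at most $R^{t-1}$ signals. On those signals, the total variation distance between $Q_{\nu_\theta}$ and $P_\theta$ is at most
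$$\big((1+\chi_n)^{R^{T-1}}-1\big)^{1/2}\to0.$$
This proves the theorem for pairs that are not firm.

For firm pairs, fix $\theta$. A *hybrid* is a product law each of whose factors is $\mu_\theta$ or $\nu_\theta$. Let $q_t$ be the largest probability, under any hybrid, that a given firm action taken by round $t$ differs from $\theta$. Then $q_1=0$.

Let $(i,t)$ be firm. The signal of $i$, and the earlier actions of her neighbours that are not firm, depend on a set $\Gamma$ of at most $2R^{T-1}\deg i$ signals. Let $E$ be the event that her strategy would err in round $t$ if all earlier firm actions of her neighbours were replaced by $\theta$. Then $E$ depends only on $\Gamma$. Under any hybrid, it differs from $\{a_i(t)\ne\theta\}$ on a set of probability at most $nTq_{t-1}$.

Given a hybrid $\psi$, let $\psi'$ agree with $\psi$ on $\Gamma$ and with $P_\theta$ elsewhere. Since $\psi(E)=\psi'(E)$,
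$$\psi(a_i(t)\ne\theta)\le\psi'(a_i(t)\ne\theta)+2nTq_{t-1}.$$
Once $\chi_nR^{T-1}\le c/4$, the Cauchy–Schwarz inequality and (9) give
$$\psi'(a_i(t)\ne\theta)\le(1+\chi_n)^{|\Gamma|/2}\,(2e(i,t))^{1/2}\le2e(i,t)^{1/4}\le2n^{-T}.$$
Hence $q_t\le2n^{-T}+2nTq_{t-1}$, and so $q_T=O(n^{-2})$. Both $P_\theta$ and $Q_{\nu_\theta}$ are hybrids, which completes the proof. ∎

**Proof of Theorem 3.** Write $Q=Q_{\nu_0}$ and $\ell=w(1)=-w(0)$.

(a) We treat state 0; the argument for state 1 is the same. Let player $i$ have degree $\Delta\ge\rho n$. Let $E$ be the event that the fraction of ones among her neighbours' readings is within $n^{-1/3}$ of $r$. Then $Q(E)\to1$, and Chernoff's bound gives $P_1(E)\le e^{-\Delta D_1+o(n)}$.

Let $F$ be the event that she plays 1 in some round $t\ge2$. She knows in round 2 whether $E$ occurred. So (1), with the states interchanged and $u=0$, gives $P_0(E\cap F)\le P_1(E)$.

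With $Q$-probability tending to one, $dQ/dP_0\le e^{nD_0+o(n)}$. Thus
$$Q(F)\le o(1)+e^{nD_0-\Delta D_1+o(n)}\to0,$$
and Lemma 1 applies.

(b) We use offices to produce a false public opinion. We then use that opinion to make the remaining players supply false evidence at a rate close to $D_0$ each. Choose $r'\in(p_0,r)$ with
$$(1-\rho)D(r'\|p_0)>\rho D_1.\tag{10}$$

*Calibration.* Keep $h=\lceil\log m\rceil$ and $d=hm$. Now, however, $m$ is a large constant and $N\to\infty$ separately. Constants $C$ do not depend on $m$. Signals are binary, so the first two terms of (4) are $O(1)$ as $N\to\infty$.

Fix a tuned value $z^*$. Since $w(1)=-w(0)$ and $d\gg m$, it can arise with either first action of the broker. Let $\pi$ be the law of a client's first two actions given $z^*$, under either $Q$ or $P_1$. In both cases Lemma 3(a) gives
$$E_\pi\varphi_{z^*}\ge h^2/9,\qquad D(\pi\|\pi_1^{z^*})\le E_\pi[-\log\pi_1^{z^*}]\le C.$$
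Let $y$ be the smaller of the two means. Define
$$I(\xi)=\min\{D(\pi\|\pi_0^z):E_\pi\varphi_z\ge\xi\},$$
where the minimum is over the finitely many possible $z$ and all laws $\pi\ll\pi_0^z$.

The function $I$ is nondecreasing, and it is finite for $\xi\le y$. Choose a continuity point $\xi\in(y-1,y)$ that differs from all the numbers $E_{\pi_1^z}\varphi_z$. The identity
$$D(\pi\|\pi_0^z)=E_\pi\varphi_z+D(\pi\|\pi_1^z)$$
shows that $0<I(\xi)-\xi\le C$. Put $\alpha=(I(\xi)-\xi)/|g(r')|$. This is bounded independently of $m$, whereas $\xi\ge h^2/9-1$. Fix $m$ so large that $\xi-1$ exceeds $\ell$, $\alpha\ell$ and the constant in Lemma 3(b).

Sanov's theorem for finite alphabets ([Dembo and Zeitouni (1998)], Section 2.1) says that the empirical law of i.i.d. draws from $\pi_0^z$ satisfies the large deviation principle with rate $D(\cdot\|\pi_0^z)$. Each possible $z$ has a positive probability that does not depend on $N$. So for $x=\xi N+o(N)$,
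$$P_0(Y_{k,3}\ge x)=e^{-NI(\xi)+o(N)}.\tag{11}$$
Moreover, given either first action of the broker, the following probabilities are at least a constant $\eta>0$ for large $N$:

- that of $Y_{k,3}\ge x$ under $Q$ and under $P_1$, by the law of large numbers on the event $z=z^*$;
- that of $Y_{k,3}<x$ under $P_0$ and under $P_1$, by Lemma 3(b).

*The network.* Let $K$ and $J$ be constants, to be chosen below. The network has four parts:

- $K$ offices, whose brokers form a clique;
- a clique of $J$ *delegates*, each with $m'=\lfloor\alpha N\rfloor$ informants adjacent only to her;
- a clique of $\lfloor\xi N/|g(r)|\rfloor$ players, the *panel*, each adjacent to all brokers and all delegates;
- a star, whose centre is joined to one panel member by a path of length ten.

Give the star the least number $\Delta$ of leaves for which $\Delta\ge\rho n$.

*Rounds 1 to 4.* Let $X$ be the total weight of the panel's first actions. With $Q$-probability tending to one, $|X+\xi N|\le N^{2/3}$. Condition on panel signals with this property. From round 2 on, all brokers, delegates and panel members know these signals.

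By the choice of $\xi$, all of these players play 0 in round 2, whatever the other signals are. These actions therefore tell them nothing. A delegate's informants reveal their signals in round 1 and add nothing later. Through round 4, the path changes the log-odds of the attached panel member by $O(1)$, because she can learn only about boundedly many of its signals.

It follows that panel members play 0 in round 3, and delegates play 0 in rounds 3 and 4, again whatever the other signals are.

In round 3, broker $k$ plays 1 exactly when
$$Y_{k,3}\ge-X-\sum_{\text{brokers }j\ne k}w(a_j(1)),$$
and the right side is $\xi N+o(N)$. Let $F$ be the event that some broker does so. Then $Q(F)\ge1-(1-\eta)^K$ for large $N$, and (11) gives $\lambda(F)=NI(\xi)+o(N)$.

Given the brokers' first actions and the state, their round 3 actions are independent. To a panel member, each 0 contributes $O(1)$ and each 1 contributes at least $NI(\xi)-o(N)$. Since $I(\xi)>\xi$, the whole panel plays 1 in round 4 if $F$ occurs, and the whole panel plays 0 otherwise.

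*Round 5.* Suppose that $F$ occurs. This is all that the delegates have learned about the offices. A delegate with a fraction $f$ of ones among her informants has log-odds
$$X+\lambda(F)+m'g(f)+O(1)=m'\beta(f-r')+o(N).$$
She plays 1 exactly when $f\ge r'+o(1)$. As $r>r'$, all delegates do so with conditional $Q$-probability tending to one.

Now apply Lemma 2. The public players are the delegates and the panel. Each delegate forms a block with her informants, and all remaining players form one block $R$. The event $f\ge r'+o(1)$ has $P_1$-probability tending to one, and $P_0$-probability $e^{-m'D(r'\|p_0)+o(N)}$. So each delegate's block has
$$\lambda_{j,5}=m'D(r'\|p_0)+o(N).\tag{12}$$

*Later rounds.* Run $R$ against delegates who take given first actions, play 0 in rounds 2 to 4, and play 1 afterwards. There are $2^J$ such runs. In each of them, $\lambda_{R,t}$, evaluated at the panel history that the run produces, is a log-likelihood ratio process.

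Fix $\zeta>0$. By (1), this process ever falls to $-|R|D_1-\zeta n$ with $P_1$-probability at most $e^{-|R|D_1-\zeta n}$. With $Q$-probability tending to one, $dQ/dP_1$ on $R$ is at most $e^{|R|D_1+o(n)}$. Hence, with $Q$-probability tending to one,
$$\lambda_{R,t}>-|R|D_1-\zeta n\quad\text{for all $t$, in all $2^J$ runs}.\tag{13}$$

We have $|R|=\rho n+O(N)$, with an implied constant that does not depend on $J$, and $n\ge Jm'$. Suppose that the delegates' blocks still have the values (12) after some round $t\ge5$. By (2) and (13), each delegate's log-odds in round $t+1$ are at least
$$(J-1)m'D(r'\|p_0)-(m'+1)\ell-|R|D_1-\zeta n-o(n),$$
whatever the signals in her block. This is at least
$$n\big[(1-\rho)D(r'\|p_0)-\rho D_1-\zeta-O(1/J)-o(1)\big].$$
By (10), it is positive for small $\zeta$ and large $J$. So every delegate plays 1, her action reveals nothing, and the values (12) are unchanged. By induction the delegates play 1 forever, and Lemma 1 gives $\mathrm{Agree}(1)$.

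For each $K$ we have therefore obtained arbitrarily large networks with maximum degree at least $\rho n$ and
$$Q(\mathrm{Agree}(1))\ge1-(1-\eta)^K-o(1).$$
The constant $\eta$ does not depend on $K$. Letting $K\to\infty$, with $J$ and then $N$ sufficiently large for each $K$, gives the required sequence. ∎
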